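\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Kset}{\mathfrak{K}}
\newcommand{\Khat}{\widehat{\mathfrak{K}}}
\newcommand{\Nset}{\mathfrak{N}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tpos}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tex}{T_{\mathrm{ex}}}

\begin{document}

\title{Adaptive Compressed Detection of Gaussian Variance Anomalies:\\ The Optimal Trade-off Between Mixed Observations and Time-Steps}
\author{Claude}
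\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $N$ independent Gaussian random variables with unknown means, at most $K\le N/25$ are anomalous. Their variance is $1+\theta$ times the prevalent variance, where $\theta\ge1$ and both variances are known. At each time-step the variables are redrawn, and we observe $M\le N$ adaptively chosen linear combinations of them. For all such $N,K,M,\theta$ and each fixed $\delta\le1/4$, we determine up to a constant factor the least number of time-steps needed to list at most $K$ indices that include each anomaly with probability at least $1-\delta$. When $\theta=N/K$, this number has order $K\log(N/K)/\log\log(N/K)$ for $M=1$, and order $KL/(M\log\min\{M,L\})$ for $2\le M\le K$, where $L\asymp\log\log(N/K)$. A second observation of each realization therefore reduces the cost per anomaly almost exponentially, and further observations give a speed-up of order $M\log M$ until $M$ reaches $\min\{K,L\}$. The lower bounds cover every adaptive choice of sensing matrices. For $M=O(K/\log^2(2K))$, which includes every fixed $M$, we also determine the optimal order for exact recovery.
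\end{abstract}

\section{Introduction}
\label{sec:intro}

Finding a few abnormal sources among many normal ones is a basic task in network monitoring, spectrum sensing and sensor diagnostics. When the sources are random variables, the classical methods sample them separately \cite{MN14}, so their cost is at least proportional to the number of variables. Cho, Xu and Lai \cite{CXL16} proposed to observe one linear combination of the variables at each time-step, and showed that such mixing can improve error exponents.

Durgin et al.\ \cite{DGH18} allowed $M$ mixed observations of the same realization,
\[
y_t=\phi_t\,x_{(\centerdot,t)},\qquad \phi_t\in\R^{M\times N},\quad 1\le t\le T,
\]
and related the problem to the joint sparsity models of \cite{BDW09}. For Gaussian variables and independent Gaussian sensing matrices, they proved that two algorithms find the $K$ anomalous variables as $T\to\infty$. Their experiments concern the trade-off between $M$ and $T$. For their greedy algorithms, raising $M$ helped more than raising $T$, while for the LASSO the two had similar effects. Finite-sample bounds were left open. Behind these experiments lies a question that does not refer to any algorithm. With the best possible sensing matrices, how many time-steps are needed for a given $M$?

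Two lines of work come close to this question. The first keeps the random matrices. Ramesh, Murthy and Tyagi \cite{RMT19} showed that, when the prevalent variables vanish and $\log^2K\le M<K/2$, exact recovery from Gaussian matrices takes $\Theta((K/M)^2\log(K(N-K)))$ time-steps. This does not limit what designed matrices can do.

The second line designs the matrices adaptively, but for one fixed signal. Indyk, Price and Woodruff \cite{IPW11} recover an approximately $K$-sparse signal from $O(K\log\log(N/K))$ adaptive measurements; see also \cite{NSWZ18}. Price and Woodruff \cite{PW13}, together with \cite{ACD13}, give the lower bound $\Omega(K+\log\log N)$, in which the two terms add. Kamath and Price \cite{KP19} obtain lower bounds in which the dependences on $K$ and $N$ multiply, for a limited number of rounds and a restricted range of $K$. A fixed signal can be measured again later. In anomaly detection a realization disappears after $M$ observations, and its amplitudes must be learned anew at every time-step.

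We determine the optimal number of time-steps under this constraint. We work in the Gaussian JSM-3R model of \cite{DGH18}, where anomalies have a larger variance and all variables sit on an unknown constant background.

\subsection{Contributions}

Suppose that the two variances are known, that their ratio $1+\theta$ is at least $2$, and that there are at most $K\le N/25$ anomalies. Theorems~\ref{thm:main} and~\ref{thm:one} give, for every $M\le N$, the order of the least number of time-steps in which each anomaly can be found with a prescribed constant probability. Theorem~\ref{thm:exact} does the same for exact recovery when $M=O(K/\log^2(2K))$. For example, if $\theta=N/K$ and $M=2$, then the order in Theorem~\ref{thm:main} is $K\log\log(N/K)$. In this model the dependences on $K$ and $N$ thus multiply, for every $K$ and with no limit on adaptivity.

The upper bound places several searches, each at a different stage of progress, in the same rows of a sensing matrix. This produces the gain of a factor $\log M$. The lower bound shows that on average only $O(M)$ anomalies can stand out from the others in one time-step, and that a typical anomaly must stand out at many separated scales before it is located. This argument relies on the redrawing of the variables, and we claim no lower bound for a fixed signal.

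\subsection{Organization}

Section~\ref{sec:method} defines the problem, describes the algorithms, and states and proves the guarantees. Section~\ref{sec:tradeoff} works out the trade-off between $M$ and $T$ in several regimes. Section~\ref{sec:conclusion} lists what remains open, and the Appendix collects the notation. Logarithms are natural unless a base is shown.

\section{Method}
\label{sec:method}

Let $\Nset=\{1,\dots,N\}$, and let $\Kset\subset\Nset$ be the set of anomalies, with $|\Kset|\le K$. The signals are
\[
x_{(n,t)}=x^C_n+x^I_{(n,t)}.
\]
The common component $x^C\in\R^N$ is arbitrary. The innovations $x^I_{(n,t)}$ are independent over $n$ and $t$. Their law is $\calN(0,\sigma_1^2)$ for $n\notin\Kset$ and $\calN(0,\sigma_2^2)$ for $n\in\Kset$. Throughout we assume
\begin{equation}\label{eq:standing}
\theta:=\frac{\sigma_2^2}{\sigma_1^2}-1\ge1,\qquad \nu:=\frac NK\ge25,\qquad 1\le M\le N.
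\end{equation}

\begin{definition}[Detectors and detection times]
A \emph{detector} knows $N,K,\sigma_1,\sigma_2$. For $t=1,\dots,T$ it chooses $\phi_t\in\R^{M\times N}$ as a measurable function of $y_1,\dots,y_{t-1}$ and its own randomness, and observes $y_t=\phi_tx_{(\centerdot,t)}$. It then returns a set $\Khat$ with $|\Khat|\le K$.
\begin{enumerate}
\item $T_\delta$ is the least $T$ for which some detector satisfies $\PP(n\in\Khat)\ge1-\delta$ for all $x^C$, all $\Kset$ with $|\Kset|\le K$, and all $n\in\Kset$.
\item $\Tex$ is the least $T$ for which some detector satisfies $\PP(\Khat=\Kset)\ge3/4$ for all $x^C$ and all $\Kset$ with $|\Kset|\le K$.
\end{enumerate}
\end{definition}

Fix $\delta\in(0,1/4]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\delta$, unless stated otherwise. The results involve the quantities
\begin{equation}\label{eq:LR}
\beta_0=\log\Big(e+\frac\theta\nu\Big),\qquad
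L=\log\Big(e^2+\frac{\log\nu}{\beta_0}\Big),\qquad
R=\min\Big\{M,\;L\Big\lceil\frac MK\Big\rceil\Big\},
\end{equation}
and
\begin{equation}\label{eq:S}
S=\min\big\{s\ge0:\ \exp^{(s)}(1+\theta M/N)\ge\log\nu\big\},
\end{equation}
where $\exp^{(s)}$ is the $s$-fold iterated exponential. Note that $L\ge2$, and that $R\ge2$ when $M\ge2$. If $\theta\le\nu$, then $L\asymp\log\log\nu$. In that case $\log\nu\le e^{L+1}$, and since $\exp^{(s)}(1)\ge2^s$ we get
\begin{equation}\label{eq:Ssmall}
S\le2+\log_2(L+1)\qquad\text{if }\theta\le\nu.
\end{equation}

The common component costs at most a factor $2$. A detector can use each matrix at two consecutive time-steps and work with $(y_t-y_{t+1})/\sqrt2$, which has the law of an observation with $x^C=0$. We therefore take $x^C=0$ from now on.

\subsection{Algorithms}

The detector has three stages. It first discards indices until at most $4K\theta$ remain. It then narrows these down to $O(K)$ candidates. Finally, it tests the candidates separately. The construction uses large integers $C_1,\dots,C_4$, chosen in this order and depending only on $\delta$.

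\subsubsection{Screening}

Algorithm~\ref{alg:screen} adds up the variables in a pool and keeps the pool if the sum has a large empirical variance. Repeated discarding of this kind is the idea of distilled sensing and sequential thresholding \cite{HCN11,MN14}.

\begin{algorithm}[ht]
\caption{Screen$(U,\gamma,\eta,g)$}
\label{alg:screen}
\begin{algorithmic}[1]
\State \textbf{Input:} $U\subset\Nset$, $\gamma\ge2$, $\eta\in(0,1/4]$, and an integer $1\le g\le\lceil\theta/\gamma\rceil$.
\State Split $U$ into $\lceil|U|/g\rceil$ pools of size at most $g$. Put $r=\lceil\gamma/\theta\rceil$.
\State For each pool $P$, observe $\sum_{n\in P}x_{(n,t)}/(\sigma_1\sqrt{|P|})$ at $r$ different time-steps.
\State Keep $P$ if the sum of the squares of these $r$ values is at least $r(1+\eta\theta/g)$.
\State \textbf{return} the union of the kept pools.
\end{algorithmic}
\end{algorithm}

\subsubsection{Superposed Localization}

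The second stage receives a set $U$ with $B<|U|\le\min\{N,4K\theta\}$, where $B=C_3K$. We arrange $U$ in a uniformly random order. To \emph{cut} an interval of positions into $W$ parts means to divide it, by a fixed rule, into $W$ possibly empty intervals whose sizes differ by at most one. We cut $U$ into $B$ \emph{buckets}. Each bucket will yield at most one candidate. In this stage we write $X_n=x_{(n,t)}/\sigma_2$ for the current realization. An anomalous $X_n$ then has variance $1$, and a prevalent one has variance at most $1/\theta$.

Let $M\ge2$. The basic step comes from \cite{IPW11}: compare a plain sum over a set with a sum whose weights encode positions. This reveals part of the position of the anomaly. The set then shrinks, so the next comparison is less noisy and reveals more. We let up to $d$ buckets share the same $q$ weighted rows, and separate them by successive cancellation, as in superposition coding \cite{Cov72}. With $\omega=\lceil M/K\rceil$, we take
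\begin{equation}\label{eq:dq}
\begin{cases}
d=1,\ q=\min\{\omega,M-1\}&\text{if }\omega\ge L,\\
d=q=\lfloor\sqrt{\min\{M,L\}}\rfloor&\text{if }\omega<L\text{ and }\min\{M,L\}\ge36^2,\\
d=q=1&\text{otherwise.}
\end{cases}
\end{equation}
In all cases $d+q\le M$, and either $d=1$ or $q\ge36$. Put
\[
\eps_1=\Big(\frac{|U|}{B\theta}\Big)^{1/12},\qquad \eps_{\ell+1}=\eps_\ell^{\,1+q/12}.
\]
The buckets are the \emph{cells of level} $1$. Each cell of level $\ell$ is cut into $\lceil\eps_\ell^{-q}\rceil$ cells of level $\ell+1$. Since $\lceil c/W\rceil-1\le(c-1)/W$ for integers $c\ge0$ and $W\ge1$, every cell $\calC$ of level $\ell$ satisfies
\begin{equation}\label{eq:cell}
|\calC|-1\le\theta\eps_\ell^{12}.
\end{equation}
Let $\Lambda$ be the least integer with $\theta\eps_{\Lambda+1}^{12}<1$. Cells of level $\Lambda+1$ have at most one element.

By comparison of volumes, a maximal $\eps_\ell$-separated subset of the unit ball of $\R^q$ has at least $\eps_\ell^{-q}$ points. We label the nonempty parts of each cell of level $\ell$ by distinct points of such a set, and write $c_\ell(n)$ for the label of the part containing $n$.

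The buckets are divided into $\lceil B/d\rceil$ groups of at most $d$. Each group runs Algorithm~\ref{alg:super}, which uses at most $d+q$ rows per time-step. We run $\lfloor M/(d+q)\rfloor$ groups at a time.

\begin{algorithm}[ht]
\caption{Superposed localization for one group}
\label{alg:super}
\begin{algorithmic}[1]
\State \textbf{Input:} the buckets $\calC_1,\calC_2,\dots$ of the group.
\For{$j=1,\dots,\Lambda+d-1$}
\State Put $\ell_i=j-i+1$. Call $i$ \emph{active} if $1\le\ell_i\le\Lambda$ and $|\calC_i|\ge2$.
\State In one time-step, observe $z_i=\sum_{n\in\calC_i}X_n$ for each active $i$, and
\[
v=\sum_{i\text{ active}}\eps_{\ell_i}^{-4}\sum_{n\in\calC_i}c_{\ell_i}(n)X_n\in\R^q.
\]
\For{active $i$, in decreasing order of $\ell_i$}
\State Among the labels of the parts of $\calC_i$, let $\hat c$ minimize $\|v-\eps_{\ell_i}^{-4}z_i\hat c\|$.
\State Replace $v$ by $v-\eps_{\ell_i}^{-4}z_i\hat c$, and replace $\calC_i$ by its part labelled $\hat c$.
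\EndFor
\EndFor
\State \textbf{return} $\bigcup_i\calC_i$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Localization by Scale}

When $M=1$, two sums of the same realization cannot be compared. Algorithm~\ref{alg:scale} encodes the position in the order of magnitude of a single observation. It is run on the same $B$ buckets, one after another.

\begin{algorithm}[ht]
\caption{Localization by scale for one bucket}
\label{alg:scale}
\begin{algorithmic}[1]
\State \textbf{Input:} a bucket $\calC$.
\While{$|\calC|\ge2$}
\State Put $b=\log(\theta/|\calC|)$ and $W=\lfloor\sqrt b/2\rfloor$. Cut $\calC$ into parts $P_1,\dots,P_W$.
\State Observe $y=\sum_{j=1}^We^{Wj}\sum_{n\in P_j}X_n$.
\State Replace $\calC$ by $P_j$, where $j\in\{1,\dots,W\}$ is nearest to $W^{-1}\log|y|$.
\EndWhile
\State \textbf{return} $\calC$.
\end{algorithmic}
\end{algorithm}

\subsubsection{The Complete Detector}

Put $\eta_*=(\delta/40)^2$ and
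\[
\gamma_*=C_1\log\nu,\qquad\gamma_1=C_2+\theta M/N,\qquad\gamma_{i+1}=\exp(\gamma_i^{1/4}).
\]
Let $k$ be the first index with $\gamma_k\ge\gamma_*$. Schedules that grow like a tower of exponentials are familiar from bandit problems with few rounds \cite{AAAK17}. Algorithm~\ref{alg:full} joins the three stages.

\begin{algorithm}[ht]
\caption{Adaptive detector}
\label{alg:full}
\begin{algorithmic}[1]
\State $U\gets\Nset$.
\For{$i=1,\dots,k$, as long as $|U|>4K\theta$}\Comment{Stage 1}
\State If $i\ge2$ and $|U|>N/\gamma_i^2$, \textbf{return} $\emptyset$.
\State Put $(\gamma,\eta)=(\gamma_i,\gamma_i^{-1/4})$ if $i<k$, and $(\gamma,\eta)=(\gamma_*,\eta_*)$ if $i=k$.
\State $U\gets\text{Screen}(U,\gamma,\eta,\lceil\theta/\gamma\rceil)$.
\EndFor
\State If $|U|>4K\theta$, \textbf{return} $\emptyset$.
\If{$|U|>B$}\Comment{Stage 2}
\State Replace $U$ by the candidates from Algorithm~\ref{alg:super} if $M\ge2$, or Algorithm~\ref{alg:scale} if $M=1$.
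\EndIf
\State $U\gets\text{Screen}(U,C_4,\eta_*,1)$.\Comment{Stage 3}
\State \textbf{return} $U$ if $|U|\le K$, and otherwise a uniformly random $K$-subset of $U$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

The first two theorems show that Algorithm~\ref{alg:full} has the optimal order among all detectors.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing}, and let $M\ge2$ and $\delta\in(0,1/4]$. Then
\begin{equation}\label{eq:main}
T_\delta\asymp\frac N{M\theta}+\frac{\log\nu}\theta+S+\Big\lceil\frac KM\Big\rceil\Big(1+\frac L{\log R}\Big).
\end{equation}
If $\theta\ge\nu$, the first three terms may be omitted. If $2\le M\le K$, then
\begin{equation}\label{eq:mainsmall}
T_\delta\asymp\frac N{M\theta}+\frac{KL}{M\log\min\{M,L\}}.
\end{equation}
\end{theorem}

The first three terms in \eqref{eq:main} are the cost of reaching a set in which $K$ anomalies would carry a constant share of the energy. The last term is the cost of locating them inside that set.

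\begin{theorem}\label{thm:one}
Assume \eqref{eq:standing}, and let $M=1$ and $\delta\in(0,1/4]$. Then
\[
T_\delta\asymp\frac N\theta+K+\frac{K\log\nu}{\log\log(e^e+\theta)}.
\]
\end{theorem}

For exact recovery, one further term appears.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:standing} and $M\le AK/\log^2(2K)$ for some $A>0$. Then, with implied constants that depend only on $A$,
\[
\Tex\asymp T_{1/4}+\frac{N\log(2K)}{M\theta}.
\]
\end{theorem}

We prove the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:one} first, then their lower bounds, and then Theorem~\ref{thm:exact}.

\subsubsection{Upper Bounds}

\begin{lemma}\label{lem:screen}
Algorithm~\ref{alg:screen} takes $\lceil\gamma/\theta\rceil\lceil|U|/(gM)\rceil$ time-steps. It keeps a pool without anomalies with probability at most $e^{-\eta^2\gamma/16}$. It discards a pool containing an anomaly with probability at most $2\sqrt\eta+32\gamma^{-1/4}$.
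\end{lemma}

\begin{proof}
Each time-step serves $M$ pools, which gives the count. Put $s=\theta/g$. If $\gamma\ge\theta$, then $s=\theta$, and otherwise $s\ge\gamma/2$. In both cases $s\ge1$ and $rs\ge\gamma/2$.

For a pool without anomalies the statistic is $\chi_r^2$. The standard bound $\PP(\chi_r^2\ge r+x)\le\exp(-\min\{x^2/r,x\}/8)$, with $x=\eta rs$, gives the first probability.

For a pool containing an anomaly, each observation has variance at least $1+s$. The pool is therefore discarded with probability at most $\PP(\chi_r^2<\alpha r)$, where
\[
\alpha=\frac{1+\eta s}{1+s}\le\eta+\frac1{1+s}\le\frac34.
\]
If $r\ge\sqrt\gamma$, Chebyshev's inequality bounds this by $32/r$. Otherwise $s\ge\sqrt\gamma/2$, and the Chernoff bound gives $(\alpha e^{1-\alpha})^{r/2}\le\sqrt{e\alpha}\le2\sqrt\eta+3\gamma^{-1/4}$.
\end{proof}

\begin{lemma}\label{lem:stage1}
Stage~1 loses a given anomaly, or returns $\emptyset$ early, with probability at most $\delta/3$. It takes no time-steps if $\theta\ge\nu/4$, and in general it takes
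\[
\lesssim1+S+\frac{\log\nu}\theta+\frac N{M\theta}
\]
time-steps.
\end{lemma}

\begin{proof}
If $C_2$ is large, then for all $i$
\[
\gamma_{i+1}\ge C_1\gamma_i\ge2\gamma_i,\qquad\gamma_{i+2}\ge e^{\gamma_i},\qquad e^{-\sqrt{\gamma_i}/16}\le\gamma_{i+1}^{-4}.
\]
In particular $\gamma_{2S+1}\ge\log\nu$, so $k\le2S+2$.

Let $F_i$ count the indices kept by screen $i$ that lie in pools without anomalies. The other pools contain at most $2K\theta$ indices, so $|U|\le F_i+2K\theta$ after that screen. For $i<k$, Lemma~\ref{lem:screen} and Markov's inequality give $F_i\le N/(2\gamma_{i+1}^2)$ except with probability $2\gamma_{i+1}^{-2}$. In that case either $|U|\le4K\theta$ or $|U|\le2F_i\le N/\gamma_{i+1}^2$. Similarly $F_k\le K$, and hence $|U|\le4K\theta$, except with probability $\nu e^{-\eta_*^2\gamma_*/16}$. Adding the probabilities of discarding the anomaly, the total is at most
\[
\sum_{i\ge1}\big(2\gamma_{i+1}^{-2}+34\gamma_i^{-1/8}\big)+\nu e^{-\eta_*^2\gamma_*/16}+\frac\delta{20}+32\gamma_*^{-1/4}.
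\]
This is at most $\delta/3$ when $C_1$ and $C_2$ are large.

A screen with $g=\lceil\theta/\gamma\rceil$ has $r/g\le2\gamma/\theta$, so it takes at most $1+\gamma/\theta+2|U|\gamma/(M\theta)$ time-steps. The values of $\gamma$ that are used sum to at most $3\gamma_*$. Also $|U|\gamma\le N\gamma_1$ in the first screen, and $|U|\gamma\le N/\gamma_i$ in screen $i\ge2$. Since $N\gamma_1/(M\theta)=1+C_2N/(M\theta)$, summing gives the claim.
\end{proof}

\begin{lemma}\label{lem:super}
For $M\ge2$, Stage~2 loses a given anomaly of $U$ with probability at most $\delta/3$. It takes $\lesssim\lceil K/M\rceil(1+L/\log R)$ time-steps.
\end{lemma}

\begin{proof}
We have $\eps_1^{12}\le4/C_3$. For large $C_3$ this gives $\eps_1\le2^{-12}$, and then $\eps_{\ell+1}\le\eps_\ell/2$ for all $\ell$.

\emph{Number of time-steps.} We have $\eps_1^{-12}\ge C_3\max\{1/4,\theta/\nu\}\ge e^{\beta_0}$. Also $\log\theta\le\beta_0+\log\nu\le e^L\beta_0$. Since $\log(1/\eps_\ell)$ is multiplied by $1+q/12$ at each level,
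\[
\Lambda\le1+\frac L{\log(1+q/12)}.
\]
The number of time-steps is at most
\[
\Big\lceil\frac{\lceil B/d\rceil}{\lfloor M/(d+q)\rfloor}\Big\rceil(\Lambda+d)\le\Big(3+\frac{2B(1+q/d)}M\Big)(\Lambda+d).
\]
In the three cases of \eqref{eq:dq}, $R$ is at most $(q+1)^2$, $(q+1)^4$ and $36^4$, respectively. Thus $\log R\lesssim\log(1+q/12)$. If $d>1$, then $R\le L^2$ and $d\le\sqrt L\lesssim L/\log R$. Finally, $q/d\le2M/K$ in the first case and $q/d=1$ in the others. These bounds give the stated count.

\emph{Cells with two anomalies.} Let $n_0$ be the given anomaly, and condition on its position. Even given the position of one more anomaly, any other anomaly falls in a specified set of $c$ positions with probability at most $2c/|U|$. A bucket has at most $2|U|/B$ positions, so the expected number of anomalies in it is at most $1+4/C_3\le2$. By \eqref{eq:cell}, a position shares its cell of level $\ell$ with at most $2^{1-\ell}|U|/B$ others. We sum over pairs of anomalies, treating those that contain $n_0$ separately. A given bucket contains some cell of level $\ell$ with two anomalies with probability at most
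\begin{equation}\label{eq:crowd}
K\cdot\frac{2\cdot2^{1-\ell}}B+K^2\cdot\frac4B\cdot\frac{2\cdot2^{1-\ell}}B\le\frac3{C_3}2^{1-\ell}.
\end{equation}
This covers all cells of the bucket, whichever one the algorithm selects.

\emph{One time-step.} The active cells of a group have distinct levels. We index them by level, writing $\calC^\ell$, $z^\ell$ and $\hat c^\ell$. All sums over levels in this step run over active levels. Define the noise in a cell and the interference from lower levels by
\[
\zeta_\ell=\Big\|\sum_{n\in\calC^\ell\setminus\Kset}c_\ell(n)X_n\Big\|+\Big|\sum_{n\in\calC^\ell\setminus\Kset}X_n\Big|,\qquad
\xi_\ell=\Big\|\sum_{\ell'<\ell}\eps_{\ell'}^{-4}\sum_{n\in\calC^{\ell'}}c_{\ell'}(n)X_n\Big\|.
\]
The current realization is independent of the choice of cells. An active cell has $|\calC^\ell|\le2\theta\eps_\ell^{12}$ by \eqref{eq:cell}, so $\E\zeta_\ell\le3\eps_\ell^6$. If $d=1$, then $\xi_\ell=0$. Otherwise $q\ge36$, so $\eps_\ell\le\eps_{\ell-1}^4$. Each inner sum in $\xi_\ell$ has expected squared norm at most $3$. Hence $\E\xi_\ell\le4\eps_{\ell-1}^{-4}\le4\eps_\ell^{-1}$ for $\ell\ge2$, and $\xi_1=0$.

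Call $\calC^\ell$ \emph{good} if it contains at most one anomaly, that anomaly (if present) has $|X_n|\ge\eps_\ell$, and
\[
\zeta_\ell\le\eps_\ell^5,\qquad\xi_\ell\le\eps_\ell^{-2}/10.
\]
By \eqref{eq:crowd} and Markov's inequality, a given bucket is active and not good at level $\ell$ with probability at most
\begin{equation}\label{eq:bad}
\frac3{C_3}2^{1-\ell}+\eps_\ell+3\eps_\ell+40\eps_\ell\le\Big(\frac3{C_3}+44\eps_1\Big)2^{1-\ell}.
\end{equation}

After cancellation, level $\ell$ leaves in $v$ the residual
\[
\rho_\ell=\eps_\ell^{-4}\sum_{n\in\calC^\ell}\big(c_\ell(n)-\hat c^\ell\big)X_n.
\]
We claim that if all active cells of level at least $\ell$ are good, then $\|\rho_\ell\|\le\eps_\ell$ and any anomaly in $\calC^\ell$ is retained. We use downward induction on $\ell$. If $\calC^\ell$ has no anomaly, then $\|\rho_\ell\|\le\eps_\ell^{-4}\zeta_\ell\le\eps_\ell$ whatever label is chosen. Suppose it has an anomaly with label $c$. When level $\ell$ is decoded,
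\[
\|v-\eps_\ell^{-4}z^\ell c\|\le\sum_{\ell'>\ell}\|\rho_{\ell'}\|+\eps_\ell^{-4}\zeta_\ell+\xi_\ell\le1+\frac{\eps_\ell^{-2}}{10}<\frac{\eps_\ell^{-2}}4.
\]
Since $|z^\ell|\ge\eps_\ell-\eps_\ell^5\ge\eps_\ell/2$, the points $\eps_\ell^{-4}z^\ell c'$ for distinct labels $c'$ are at least $\eps_\ell^{-2}/2$ apart. Thus $\hat c^\ell=c$. The term of the anomaly in $\rho_\ell$ then vanishes, and again $\|\rho_\ell\|\le\eps_\ell$. This proves the claim.

\emph{All time-steps.} The position of $n_0$ determines which buckets are scheduled with its own, and at which levels. By the claim and \eqref{eq:bad}, the anomaly $n_0$ is lost with probability at most
\[
\Big(\frac3{C_3}+44\eps_1\Big)\sum_{\ell\ge1}\sum_{\ell'\ge\ell}2^{1-\ell'}=4\Big(\frac3{C_3}+44\eps_1\Big).
\]
This is at most $\delta/3$ when $C_3$ is large.
\end{proof}

\begin{lemma}\label{lem:scale}
For $M=1$, Stage~2 loses a given anomaly of $U$ with probability at most $\delta/3$. It takes $\lesssim K+K\log\nu/\log\log(e^e+\theta)$ time-steps.
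\end{lemma}

\begin{proof}
A bucket has at most $2|U|/B$ elements. The initial value of $b$ is therefore at least $\log(C_3/8)$ and at least $\log(\theta/\nu)$, and $b$ never exceeds $\log\theta$. In particular, $\theta$ is large whenever the loop is entered. If an iteration is not the last, it reduces $|\calC|$ by a factor at least $W/2$. For large $C_3$, it then raises $b$ by at least $\frac14\log b\ge1$.

It follows that at most $1+8\log\nu/\log\log\theta$ iterations have $b\ge\sqrt{\log\theta}$. At most $\sqrt{\log\theta}$ iterations have smaller $b$. These occur only if $\log\nu\ge\log\theta-\sqrt{\log\theta}$, and then $\sqrt{\log\theta}\lesssim\log\nu/\log\log\theta$. Multiplying by $B$ gives the count.

The given anomaly shares its bucket with another with probability at most $4/C_3$. Suppose it is alone and lies in $P_j$. Then $y$ is a centered Gaussian with variance between $e^{2Wj}$ and $e^{2Wj}+e^{2W^2-b}\le2e^{2Wj}$. The correct part is chosen if $e^{-W/2}<|y|e^{-Wj}<e^{W/2}$, and this fails with probability at most $3e^{-W/2}$. Since $b$ starts above $\log(C_3/8)$ and rises by at least $1$ each time, the sum of these probabilities tends to $0$ as $C_3\to\infty$.
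\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:one}]
Stage~3 receives at most $B$ indices and takes $\lesssim\lceil K/M\rceil$ time-steps. Let $F$ be the number of prevalent indices that it keeps. The final truncation drops a kept index with conditional probability at most $F/K$. By Lemma~\ref{lem:screen}, Stage~3 loses a given anomaly with probability at most
\[
\delta/20+32C_4^{-1/4}+C_3e^{-\eta_*^2C_4/16}\le\delta/3
\]
for large $C_4$. Lemmas~\ref{lem:stage1} and~\ref{lem:super} now give the upper bound in \eqref{eq:main}, without the first three terms when $\theta\ge\nu$.

The term $S$ is incurred only when $\theta<\nu$, where \eqref{eq:Ssmall} gives $S\lesssim L/\log L$. Since $R\ge\min\{M,L\}$, for every $M\ge2$ the detector takes
\begin{equation}\label{eq:simple}
\lesssim\frac N{M\theta}+\frac{\log\nu}\theta+\Big\lceil\frac KM\Big\rceil\frac L{\log\min\{M,L\}}
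\end{equation}
time-steps. If $M\le K$, then $\log\nu\le N/M$, and the upper bound in \eqref{eq:mainsmall} follows. For $M=1$ we use Lemma~\ref{lem:scale} in place of Lemma~\ref{lem:super}. Here $\log\nu\le N$, and $S\lesssim\log\nu/\log\log(e^e+\theta)$ when $\theta<\nu$.
\end{proof}

\subsubsection{Lower Bounds}

Take a detector that meets the definition of $T_{1/4}$ in $T$ time-steps. Set $x^C=0$ and rescale so that $\sigma_1=1$. We may assume that each $\phi_t$ has $M$ orthonormal rows, because the original observation is a function of one taken with such a matrix. The columns $a_{t,n}\in\R^M$ of $\phi_t$ then satisfy $\|a_{t,n}\|\le1$ and $\sum_n\|a_{t,n}\|^2=M$. For $J\subset\Nset$ put
\[
\Sigma_{t,J}=I_M+\theta\sum_{n\in J}a_{t,n}a_{t,n}^\tpos.
\]
Given $\Kset$ and the past, $y_t$ has law $\calN(0,\Sigma_{t,\Kset})$.

We draw the anomalies at random. Independently, each index is put in a set $V$ with probability $p=1/(8\nu)$, in a set $H$ with probability $p$, and in neither otherwise. Let $\Kset=V\cup H$. The analysis will treat $V$ as visible and $H$ as hidden; the detector is told neither. We have $\E|H|=K/8$. Given $n\in H$, the number of other anomalies has mean at most $K/4$, so $|\Kset|\le K$ with probability at least $3/4$. Hence
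\begin{equation}\label{eq:success}
\E|H\cap\Khat|\ge\frac K8\cdot\frac34\cdot\frac34\ge\frac K{16}.
\end{equation}
We fix the detector's randomness at a value for which \eqref{eq:success} holds.

For $n\notin V$, define the \emph{score}
\[
s_{t,n}=\theta\,a_{t,n}^\tpos\Sigma_{t,V}^{-1}a_{t,n}.
\]
It is the signal-to-noise ratio of index $n$ when the anomalies in $V$ are counted as noise. It is a function of $(V,y_1,\dots,y_{t-1})$. Since $s_{t,n}\le\theta\|a_{t,n}\|^2$, we have
\begin{equation}\label{eq:budget}
s_{t,n}\le\theta,\qquad\sum_{n\notin V}s_{t,n}\le\theta M.
\end{equation}

The first lemma says that few anomalies have a large score at any one time-step, even if the detector has already learned a great deal. The exchangeability argument is the one used for leverage scores in \cite{CLM15}.

\begin{lemma}\label{lem:leverage}
Let $w_t=\sum_{n\in H}\min\{s_{t,n},1\}$ and $m=\min\{M,K\}$. Then $\E w_t\le2m$.
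\end{lemma}

\begin{proof}
Clearly $\E w_t\le K/8$. Now condition on $\Kset$ and on all observations. The observations depend on $(V,H)$ only through $\Kset$, so the anomalies are still assigned to $V$ and $H$ by independent fair coins. For $n\in\Kset$ let $s'_n=\theta a_{t,n}^\tpos\Sigma_{t,V\setminus\{n\}}^{-1}a_{t,n}$. This does not depend on the coin of $n$, and it equals $s_{t,n}$ when $n\in H$. Therefore
\[
\E w_t=\E\sum_{n\in V}\min\{s_n',1\}\le2\,\E\sum_{n\in V}\frac{s_n'}{1+s_n'}.
\]
By the Sherman--Morrison formula, $s_n'/(1+s_n')=\theta a_{t,n}^\tpos\Sigma_{t,V}^{-1}a_{t,n}$ for $n\in V$. The last sum thus equals $\operatorname{tr}(I_M-\Sigma_{t,V}^{-1})\le M$.
\end{proof}

The second lemma bounds how well a detector can aim at hidden anomalies. We think of a growing set $D_t$ of indices whose status has been disclosed. Only the undisclosed anomalies enter the bound.

\begin{lemma}\label{lem:disclose}
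Let $0\le T'\le T$. Let $\emptyset=D_0\subset D_1\subset\dots\subset D_{T'+1}\subset\Nset\setminus V$ and $G_t\subset D_t\setminus D_{t-1}$, where $D_t$ and $G_t$ are functions of $(V,y_1,\dots,y_{t-1})$. Suppose that $G=\bigcup_{t\le T'+1}G_t$ has at most $g$ elements for every $V$ and every sequence of observations. Put
\[
u_t=\sum_{n\in H\setminus D_t}s_{t,n},\qquad\calI=\sum_{t=1}^{T'}\E\,\psi(u_t),
\]
where $\psi$ is any one of the functions
\begin{align*}
\psi_1(u)&=u/2,\\
\psi_2(u)&=2M\big(1+\log(1+u/M)\big),\\
\psi_3(u)&=1+\log\big(2+\log(1+\theta)\big)\qquad\text{(allowed only if }M=1\text{).}
\end{align*}
Then for every $\lambda>0$,
\[
\lambda\,\E|G\cap H|\le\frac g{7\nu}(e^\lambda-1)+\calI.
\]
\end{lemma}

\begin{proof}
Let $\PP$ be the law of $(V,H,y_1,\dots,y_{T'})$. Given $V$, $H$ and the past, $y_t$ has the law of $\Sigma_{t,V}^{1/2}Z+Z'$, where $Z$ and $Z'$ are independent,
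\[
Z\sim\calN(0,I_M+\Gamma_t),\qquad Z'\sim\calN\Big(0,\ \theta\sum_{n\in H\cap D_t}a_{t,n}a_{t,n}^\tpos\Big),
\]
and $\Gamma_t=\theta\sum_{n\in H\setminus D_t}\Sigma_{t,V}^{-1/2}a_{t,n}a_{t,n}^\tpos\Sigma_{t,V}^{-1/2}$ has trace $u_t$. Define a second law $\QQ$ in the same way, except that $Z$ is drawn from a fixed law $\pi$ on $\R^M$.

\emph{Independence under $\QQ$.} The $\QQ$-likelihood of $y_1,\dots,y_{t-1}$ depends on $H$ only through $H\cap D_{t-1}$. Condition on $V$, on these observations, and on $H\cap D_{t-1}$. The indices outside $V\cup D_{t-1}$ then still belong to $H$ independently, each with probability $p/(1-p)\le1/(7\nu)$. The conditioning determines $G_t$ and all earlier sets $G_{t'}\cap H$. It follows that the conditional expectation of
\[
\exp\Big(\lambda|G_t\cap H|-\frac{|G_t|}{7\nu}(e^\lambda-1)\Big)
\]
is at most $1$. Iterating over $t$ gives $\log\E_\QQ e^{\lambda|G\cap H|}\le g(e^\lambda-1)/(7\nu)$. By the Donsker--Varadhan inequality $\E_\PP f\le\KL(\PP\|\QQ)+\log\E_\QQ e^f$, it remains to choose $\pi$ so that $\KL(\PP\|\QQ)\le\calI$.

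\emph{The divergence.} The chain rule and data processing give
\[
\KL(\PP\|\QQ)\le\sum_{t=1}^{T'}\E\,\KL\big(\calN(0,I_M+\Gamma_t)\,\|\,\pi\big).
\]
For $\pi=\calN(0,I_M)$, the divergence at time $t$ is $\frac12(u_t-\log\det(I_M+\Gamma_t))\le\psi_1(u_t)$. For the other two functions, let $r_t=\lceil\log(1+u_t/M)\rceil$. Then $e^{-r_t}(M+u_t)\le M$, so
\begin{equation}\label{eq:scaleKL}
\KL\big(\calN(0,I_M+\Gamma_t)\,\|\,\calN(0,e^{r_t}I_M)\big)\le\tfrac12\big(Mr_t-\log\det(I_M+\Gamma_t)\big).
\end{equation}
Replacing the second law by a mixture that gives it weight $\alpha$ adds at most $\log(1/\alpha)$. With $\pi=\sum_{r\ge0}2^{-r-1}\calN(0,e^rI_M)$ we obtain the bound $Mr_t/2+(r_t+1)\log2\le\psi_2(u_t)$. If $M=1$, then $u_t\le\theta$ by \eqref{eq:budget}, and the right side of \eqref{eq:scaleKL} is at most $1/2$. The uniform mixture over $0\le r\le\lceil\log(1+\theta)\rceil$ then gives $\psi_3$.
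\end{proof}

We first apply Lemma~\ref{lem:disclose} to the output of the detector. Given any sets $D_1,\dots,D_T$ as in the lemma, take $G=G_{T+1}=\Khat\setminus(V\cup D_T)$, $g=K$ and $\lambda=\frac12\log\nu$. Since $(e^\lambda-1)/\lambda\le\sqrt\nu$ and $\nu\ge25$, we get $\E|G\cap H|\le K/35+2\calI/\log\nu$. Together with \eqref{eq:success}, this yields
\begin{equation}\label{eq:master}
\frac K{32}\le\E|H\cap D_T|+\frac{2\,\calI}{\log\nu}.
\end{equation}
In particular $T\ge1$. Each lower bound now comes from a choice of the sets $D_t$. Below, $n$ ranges over $\Nset\setminus V$.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:one}]
Since $T_\delta\ge T_{1/4}$, it suffices to bound $T$ from below by a constant multiple of each term.

\medskip\noindent\textbf{No disclosure.}
Take $D_t=\emptyset$. By \eqref{eq:budget}, $\E u_t\le\theta K/8$, so \eqref{eq:master} with $\psi_1$ gives $T\ge\log\nu/(4\theta)$. If $M=1$, then \eqref{eq:master} with $\psi_3$ gives $T\gtrsim K\log\nu/\log\log(e^e+\theta)$.

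\medskip\noindent\textbf{The term $\lceil K/M\rceil$.}
Take $D_t=\{n:\max_{t'\le t}s_{t',n}>1\}$ and $\psi_1$. Then $|H\cap D_T|\le\sum_tw_t$ and $u_t\le w_t$. Lemma~\ref{lem:leverage} and \eqref{eq:master} give
\begin{equation}\label{eq:KM}
T\gtrsim K/m\asymp\lceil K/M\rceil.
\end{equation}

\medskip\noindent\textbf{The term $N/(M\theta)$.}
This is the analogue of the energy bound in \cite{ACD13}. Take $D_t=\{n:\sum_{t'\le t}s_{t',n}>1/8\}$ and $\psi_1$. Then $\sum_tu_t\le|H|/8$, so $\calI\le K/128$. By \eqref{eq:budget}, $|D_T|\le8\theta MT$. Lemma~\ref{lem:disclose} with $G=D_T$ and $\lambda=1$ gives $\E|H\cap D_T|\le2\theta MT/\nu+K/128$. Now \eqref{eq:master} implies $T\ge N/(128M\theta)$. This completes the proof of Theorem~\ref{thm:one}.

\medskip\noindent\textbf{The term $S$.}
Let $\tau_0=128+\theta M/N$ and $\tau_t=\exp(\tau_{t-1}^2)$. Take $D_t=\{n:s_{t',n}>\tau_{t'}\text{ for some }t'\le t\}$ and $\psi_1$. Then $\E\psi_1(u_t)\le K\tau_t/16$. For each $t\le T$, apply Lemma~\ref{lem:disclose} with $T'=t-1$, $G=D_t\setminus D_{t-1}$, $g=\theta M/\tau_t$ and $\lambda=\log\tau_t$. Since the $\tau_t$ at least double,
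\[
\E|H\cap(D_t\setminus D_{t-1})|\le\frac{K\tau_0/7+K\tau_{t-1}/8}{\tau_{t-1}^2}\le\frac K{\tau_{t-1}}.
\]
Thus $\E|H\cap D_T|\le K/64$, and \eqref{eq:master} gives $16\tau_T\ge\log\nu$. Using $\tau^2\le e^\tau$ and $\tau_0\le\exp^{(3)}(1+\theta M/N)$, we obtain
\[
\log\nu\le\tau_{T+1}\le\exp^{(2T+5)}(1+\theta M/N).
\]
Hence $S\le2T+5\le7T$.

\medskip\noindent\textbf{The localization term.}
Let $M\ge2$. Put $\beta_\ell=R^\ell\beta_0$ and
\[
\ell_*=\Big\lfloor\frac{\max\{0,\log(\beta_0^{-1}\log\nu)\}}{\log R}\Big\rfloor.
\]
Then $\ell_*\le2L$ and $1+L/\log R\lesssim1+\ell_*$. In view of \eqref{eq:KM}, it suffices to show that $T\gtrsim K\ell_*/m$.

Fix $0\le\ell<\ell_*$, so that $\beta_{\ell+1}\le\log\nu$. Take $\psi_2$ and
\[
D_t=\Big\{n:\max_{t'\le t}s_{t',n}>e^{\beta_\ell}\Big\},\qquad
G_t=\big\{n\in D_t\setminus D_{t-1}:s_{t,n}>e^{\beta_{\ell+1}}\big\}\qquad(t\le T),
\]
with $G_{T+1}=\emptyset$. Write $\calI_\ell$ for the resulting value of $\calI$. The set $G$ consists of the indices whose score jumps over the band $(e^{\beta_\ell},e^{\beta_{\ell+1}}]$. Let $Y_\ell$ count the pairs $(t,n)$ with $n\in H$ and $s_{t,n}$ in this band. Then
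\[
|H\cap D_T|\le Y_\ell+|H\cap G|.
\]
By \eqref{eq:budget} we may take $g=\theta MTe^{-\beta_{\ell+1}}$. Choose $\lambda=\beta_{\ell+1}-\beta_0\ge\beta_{\ell+1}/2$. Since $\theta/\nu\le e^{\beta_0}$, Lemma~\ref{lem:disclose} gives $\E|H\cap G|\le2(MT+\calI_\ell)/\beta_{\ell+1}$. Inserting this in \eqref{eq:master}, we get
\begin{equation}\label{eq:band}
\frac K{32}\le\E Y_\ell+\frac{2MT+4\calI_\ell}{\beta_{\ell+1}}.
\end{equation}

We next bound $\calI_\ell$. Let $h_{t,\ell}$ be the largest of the values $\log s_{t,n}$, $n\in H$, that lie in $(0,\beta_\ell]$, and let $h_{t,\ell}=0$ if there are none. Every $n\in H\setminus D_t$ has $s_{t,n}\le e^{h_{t,\ell}}\min\{s_{t,n},1\}$. Hence $u_t\le e^{h_{t,\ell}}w_t$ and
\[
\log(1+u_t/M)\le h_{t,\ell}+w_t/M.
\]
By Lemma~\ref{lem:leverage}, $\calI_\ell\le6MT+2M\sum_t\E h_{t,\ell}$. Thus \eqref{eq:band} becomes
\begin{equation}\label{eq:band2}
\frac K{32}\le\E Y_\ell+\frac MR\Big(\frac{26T}{\beta_\ell}+8\sum_{t=1}^T\E\frac{h_{t,\ell}}{\beta_\ell}\Big).
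\end{equation}

Now sum over $0\le\ell<\ell_*$. The bands are disjoint and lie above $1$, so $\sum_\ell Y_\ell\le\sum_tw_t$. Also $\sum_\ell1/\beta_\ell\le2$. Each ratio $h_{t,\ell}/\beta_\ell$ is at most $1$. A single value $h>0$ contributes at most $\sum_{\ell:\beta_\ell\ge h}h/\beta_\ell\le2$ to their sum, and at most $w_t$ indices of $H$ have score above $1$. Therefore
\[
\E\sum_\ell\frac{h_{t,\ell}}{\beta_\ell}\le\min\{\ell_*,2\E w_t\}\le4\min\{L,m\}.
\]
The definition of $R$ gives $R\ge(M/m)\min\{L,m\}$. Summing \eqref{eq:band2}, we conclude that
\[
\frac{K\ell_*}{32}\le2mT+\frac{MT}R\big(52+32\min\{L,m\}\big)\le86\,mT.
\]
This proves the lower bound in \eqref{eq:main}. When $M\le K$ we have $R=\min\{M,L\}$, so the lower bound in \eqref{eq:mainsmall} follows as well.
\end{proof}

\subsubsection{Exact Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bound.} Clearly $\Tex\ge T_{1/4}$. For the other term we remove one anomaly, as in \cite{Cas14}. Take an exact detector with $T$ time-steps and orthonormal rows, and let $\sigma_1=1$. Let $J$ be a uniformly random $K$-subset of $\Nset$, let $n$ be uniform in $J$, and put $J'=J\setminus\{n\}$. Let $\PP$ and $\PP'$ be the joint laws of $(J,n)$, the detector's randomness and the observations when $\Kset=J$ and when $\Kset=J'$, respectively.

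The event $\{\Khat=J'\}$ has probability at least $3/4$ under $\PP'$. Under $\PP$ it has probability at most $1/(4K)$, because $n$ is independent of $\Khat$ given $J$. Hence
\[
\KL(\PP'\|\PP)\ge\tfrac34\log(4K)-\log2\ge\tfrac14\log(4K).
\]
On the other hand, $\KL(\calN(0,\Sigma_{t,J'})\|\calN(0,\Sigma_{t,J}))\le\theta\|a_{t,n}\|^2/2$. Under $\PP'$, given $J'$ and $\phi_t$, the index $n$ is uniform outside $J'$. The chain rule gives $\KL(\PP'\|\PP)\le\theta MT/(2(N-K))$. Thus $T\gtrsim N\log(2K)/(M\theta)$.

\emph{Upper bound.} We repeat the detector with decreasing values of $K$, as in \cite{IPW11}. Let $j_*=\lceil\log_2(2K)\rceil$ and $K_j=\lceil2^{-j}K\rceil$, so that $K_j\le3\cdot2^{-j}K$ for $0\le j<j_*$. In phase $j$, run Algorithm~\ref{alg:full} with $K_j$ in place of $K$ and $\delta=1/100$, starting from the set of indices not yet accepted. Its analysis uses only that the starting set has at most $N$ indices and at most $K_j$ anomalies. Apply Screen$(\,\cdot\,,C\log(2K),10^{-6},1)$ to its output, and accept the indices that are kept.

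For a large absolute constant $C$, Lemma~\ref{lem:screen} shows that this screen discards an anomaly with probability at most $1/100$ and keeps a prevalent index with probability at most $1/(60K)$. Since $\sum_jK_j\le6K$, some prevalent index is accepted with probability at most $1/10$.

Let $Z_j$ be the number of anomalies not accepted before phase $j$, for $0\le j\le j_*$. If $Z_j\le2^{-j}K$, then the conditional expectation of $Z_{j+1}$ is at most $Z_j/50$. By Markov's inequality, the bound $Z_j\le2^{-j}K$ first fails at $j\ge1$ with probability at most $25^{-j}$. If it never fails, then $Z_{j_*}=0$. The accepted set therefore equals $\Kset$ with probability at least $1-1/10-1/24>3/4$. We return it, or $\emptyset$ if it has more than $K$ elements.

It remains to count time-steps. In phase $j$ the ratio $N/K_j$ lies between $\nu$ and $2^j\nu$. So $\log\nu$ grows, and $\beta_0$ shrinks, by a factor at most $1+j$. The value of $L$ in phase $j$ thus lies between $L$ and $(1+j)L$. The assumption on $M$ gives
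\[
\log N\lesssim\frac NM,\qquad\sum_{j<j_*}(1+j)\Big\lceil\frac{K_j}M\Big\rceil\lesssim\log^2(2K)+\frac KM\lesssim\frac KM.
\]
For $M\ge2$, it also gives $\log R\asymp\log\min\{M,L\}$. Summing \eqref{eq:simple} over the phases and using Theorem~\ref{thm:main}, we obtain $\lesssim N\log(2K)/(M\theta)+T_{1/4}$. For $M=1$, summing the bound of Theorem~\ref{thm:one} gives the same. The additional screens take $\lesssim(1+\log(2K)/\theta)K/M$ time-steps, which is within this bound.
\end{proof}

\section{The Trade-off Between $M$ and $T$}
\label{sec:tradeoff}

We report no simulations, because our constants are large and the results concern orders of growth. Instead we read the trade-off from the theorems. Table~\ref{tab:tradeoff} treats $\theta=\nu$, where $K$ anomalies carry about half of the energy of the innovations.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
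\hline
\textbf{Observations per time-step}&\textbf{Order of $T_\delta$}\\\hline
$M=1$&$K\log\nu/\log\log\nu$\\\hline
$2\le M\le\min\{K,L\}$&$KL/(M\log M)$\\\hline
$L\le M\le K$&$KL/(M\log L)$\\\hline
$\max\{K,2\}\le M\le N$&$1+L/\log\min\{M,LM/K\}$\\\hline
\end{tabular}
\caption{The optimal number of time-steps for $\theta=\nu=N/K$, where $L\asymp\log\log\nu$.}
\label{tab:tradeoff}
\end{table}

The table shows that $M$ and $T$ are not interchangeable, even for the best detector. Suppose $K\ge L$. The total number $MT$ of observations falls from order $K\log\nu/\log\log\nu$ at $M=1$ to order $KL$ at $M=2$. It falls further to order $KL/\log L$ at $M\asymp L$, and keeps that order until $M\asymp K$. An asymmetry in the same direction was observed for particular algorithms in \cite{DGH18}. In this regime it is a property of the problem.

Adaptivity is needed for these rates. If the matrices are chosen in advance, then $\E u_t\le p\theta M$ for $D_t=\emptyset$. Inequality \eqref{eq:master} with $\psi_2$ and Jensen's inequality then give $MT\gtrsim K\log\nu/\beta_0$. At $\theta=\nu$ this is of order $K\log\nu$.

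For weaker anomalies, each of the first three terms of \eqref{eq:main} can dominate. Take $K=1$. For $\theta=1$ and $M=2$ the order is $N$. For $\theta=1$ and $M=N$ it is $\log N$. For $\theta=M=\lceil\sqrt N\rceil$ it is the iterated logarithm $\log^*N$.

The results also cover measurement noise. Suppose the rows must be orthonormal and each observation carries independent $\calN(0,\sigma_w^2)$ noise, with $\sigma_w$ known. This has the same effect as adding $\sigma_w^2$ to both variances. Every detector can be implemented with orthonormal rows, so the theorems hold with $\theta=(\sigma_2^2-\sigma_1^2)/(\sigma_1^2+\sigma_w^2)$, provided this is at least $1$.

\section{Conclusion}
\label{sec:conclusion}

For Gaussian anomalies with known variances whose ratio is at least $2$, and for at most $K\le N/25$ anomalies, we determined the order of the optimal number of time-steps for every number of mixed observations per time-step. The criterion is that each anomaly is listed with a prescribed constant probability. For exact recovery we determined the order when $M=O(K/\log^2(2K))$.

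Several questions remain. For exact recovery with larger $M$, our lower bounds still hold, but we have not matched them. The lower bounds use anomalous sets of size at most $K$, and we have not treated detectors that are told the exact size. The worst case over the common component makes the means uninformative, so a known shift in the mean may lead to a different trade-off. It would also be useful to find the sharp constants, and to learn which parts of \eqref{eq:main} persist for non-Gaussian variables.

\section*{Appendix}

The main symbols are listed below.

\begin{center}
\begin{tabular}{r|l}
$N$, $\Nset$&Number of variables and their index set\\
$\Kset$, $K$&Anomalous set and the upper bound on its size\\
$M$, $T$&Observations per time-step and number of time-steps\\
$\theta$, $\nu$, $m$&$\sigma_2^2/\sigma_1^2-1$, \ $N/K$, \ $\min\{M,K\}$\\
$T_\delta$, $\Tex$&Optimal times for finding each anomaly and for exact recovery\\
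$\beta_0$, $L$, $R$, $S$&Quantities defined in \eqref{eq:LR} and \eqref{eq:S}\\
$U$, $B$&Current candidate set and number of buckets\\
$d$, $q$&Buckets per group and shared rows per group\\
$\eps_\ell$, $\Lambda$&Resolution at level $\ell$ and number of levels\\
$V$, $H$&Visible and hidden anomalies in the lower bound\\
$a_{t,n}$, $s_{t,n}$&Column $n$ of $\phi_t$ and its score\\
$D_t$&Indices disclosed by time-step $t$
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{AAAK17} A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. In \emph{Proc.\ COLT}, 2017.

\bibitem{ACD13} E. Arias-Castro, E. J. Cand\`es and M. A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans.\ Inform.\ Theory} 59, 2013. arXiv:1111.4646.

\bibitem{BDW09} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham and R. G. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.

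\bibitem{Cas14} R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2014.

\bibitem{CXL16} M. Cho, W. Xu and L. Lai. Compressed hypothesis testing: to mix or not to mix? arXiv:1609.07528, 2016.

\bibitem{CLM15} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In \emph{Proc.\ ITCS}, 2015.

\bibitem{Cov72} T. M. Cover. Broadcast channels. \emph{IEEE Trans.\ Inform.\ Theory} 18, 1972.

\bibitem{DGH18} N. Durgin, R. Grotheer, C. Huang, S. Li, A. Ma, D. Needell and J. Qin. Compressed anomaly detection with multiple mixed observations. arXiv:1801.10264, 2018.

\bibitem{HCN11} J. Haupt, R. M. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans.\ Inform.\ Theory} 57, 2011.

\bibitem{IPW11} P. Indyk, E. Price and D. P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{Proc.\ FOCS}, 2011. arXiv:1110.3850.

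\bibitem{KP19} A. Kamath and E. Price. Adaptive sparse recovery with limited adaptivity. In \emph{Proc.\ SODA}, 2019.

\bibitem{MN14} M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. \emph{IEEE Trans.\ Inform.\ Theory} 60, 2014.

\bibitem{NSWZ18} V. Nakos, X. Shi, D. P. Woodruff and H. Zhang. Improved algorithms for adaptive compressed sensing. In \emph{Proc.\ ICALP}, 2018. arXiv:1804.09673.

\bibitem{PW13} E. Price and D. P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{Proc.\ SODA}, 2013. arXiv:1205.3518.

\bibitem{RMT19} L. Ramesh, C. R. Murthy and H. Tyagi. Sample-measurement tradeoff in support recovery under a subgaussian prior. arXiv:1912.11247, 2019.

\end{thebibliography}

\end{document}
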